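# Gaussian Priors Beyond Conjugacy: Best Possible Contraction Rates in Classification and Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian regression, every Gaussian process prior is polynomially suboptimal for spatially inhomogeneous functions and for compositional functions, because the posterior mean is linear in the data. We determine what remains of this obstruction in the two standard non-conjugate models. In logistic and probit classification it persists: up to logarithms, the best Gaussian prior has rate $n^{-(2s-1)/(4s)}$ on a $B^s_{11}$ ball and $n^{-1/(d+2)}$ on generalized additive functions. In density estimation it fails: some Gaussian priors attain the minimax rate $n^{-s/(2s+1)}$ on the same ball. For generalized additive log-densities, the best Gaussian rate in Kullback–Leibler loss is exactly $n^{-2/(d+5)}$. For $d\ge3$, every Gaussian prior is also polynomially suboptimal there in Hellinger distance.

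## 1 Introduction

This article asks how fast a posterior can contract when the prior is Gaussian and the likelihood is not. A *Gaussian prior* $\Pi$ is the law of a centred, jointly measurable Gaussian process $W$ on $[0,1]^d$. Its covariance is arbitrary and may depend on the sample size.

The data $\mathcal D_n$ are $n$ independent observations from one of two models with an unknown function $f$. In *classification*, with a link $\Psi$ such as the logistic or probit link,
$$X_i\sim \mathrm{Unif}[0,1]^d,\qquad \mathbb P(Y_i=y\mid X_i)=\Psi(yf(X_i)),\quad y=\pm1. \tag{1}$$
In *density estimation*, where we require $Z(W)<\infty$ almost surely,
$$X_i\sim p_f:=e^f/Z(f),\qquad Z(f):=\int e^f. \tag{2}$$
The losses are
$$d_C(f,w)=\|\Psi(f)-\Psi(w)\|_2,\qquad d_H(f,w)=\|\sqrt{p_f}-\sqrt{p_w}\|_2,\qquad d_{KL}(f,w)=\mathrm{KL}(p_f\|p_w)^{1/2},$$
and $d_H\le d_{KL}$. For a class $\mathcal F$ and a loss $\rho$, put
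$$\mathrm{Err}_n(\Pi,\mathcal F,\rho,\epsilon):=\sup_{f\in\mathcal F}\mathbb E_f\,\Pi\big(\rho(f,W)>\epsilon\mid\mathcal D_n\big).$$
A sequence $\Pi_n$ *attains* the rate $\epsilon_n$ if $\mathrm{Err}_n(\Pi_n,\mathcal F,\rho,M\epsilon_n)\to0$ for some constant $M$.

We study a Besov ball $\mathcal B^s$ and a class $\mathcal G$ of generalized additive functions, both defined in Section 1.1. There are three main results, summarized in Table 1.

1. In classification, no Gaussian prior improves on the rate of linear methods over either class by more than a factor of order $\sqrt{\log n}$. The exponents are sharp (Theorems 1 and 2).
2. In density estimation, the normalizing constant can be used to condition a Gaussian on a polytope. As a result, Gaussian priors attain the minimax rate on $\mathcal B^s$ and the rate $n^{-2/(d+5)}$ on $\mathcal G$ (Theorem 3).
3. No Gaussian prior improves on $n^{-2/(d+5)}$ over $\mathcal G$ in $d_{KL}$ (Theorem 4). For $d\ge3$, polynomial suboptimality also holds in $d_H$ (Theorem 5). In this last case we do not determine the exact exponent.

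| Class | Minimax | Gaussian priors, classification | Gaussian priors, density estimation ($d_{KL}$) |
|---|---|---|---|
| $\mathcal B^s$, $s>1$ | $\frac{s}{2s+1}$ | $\frac{2s-1}{4s}$ | $\frac{s}{2s+1}$ |
| $\mathcal G$, $d\ge2$ | $\frac13$ | $\frac1{d+2}$ | $\frac2{d+5}$ |

*Table 1: The optimal exponent $\gamma$ in the rate $n^{-\gamma}$.*

### 1.1 Motivating Examples

Both classes below are uniformly bounded, so their minimax rates in (1) and (2) follow from their $L^2$ entropies [26].

#### 1.1.1 Spatially Inhomogeneous Functions

Take $d=1$ and $s>1$. Let $(\psi_{jr})$ be a periodic orthonormal wavelet basis of regularity greater than $s$, with at most $2^{j+1}$ functions at level $j\ge0$. Define
$$\|f\|_s:=\sum_j2^{j(s-1/2)}\sum_r|\langle f,\psi_{jr}\rangle|,\qquad \mathcal B^s:=\{f:\|f\|_s\le1\}.$$
This ball of $B^s_{11}$ contains functions with narrow spikes at unknown locations. We use the standard bound $\|\sum_r\theta_r\psi_{jr}\|_\infty\le C2^{j/2}\max_r|\theta_r|$.

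#### 1.1.2 Compositional Functions

For $d\ge2$, let $\mathcal G$ consist of the functions
$$f(x)=g_0\big(g_1(x_1)+\dots+g_d(x_d)\big),$$
where every $g_i$ is 1-Lipschitz and bounded by 1. Covering the $g_i$ separately gives a sup-norm $\delta$-net of logarithmic size $O(1/\delta)$. This class is a standard test for separating Gaussian processes from deep ones.

### 1.2 Literature Review

Three lines of work bear on our results.

#### 1.2.1 Lower Bounds for All Gaussian Priors

Agapiou and Wang [3] proved that, in the white noise model, Gaussian priors cannot beat the linear minimax rate over Besov balls. For $\mathcal B^s$ that rate is $n^{-(2s-1)/(4s)}$, which also limits linear density estimators [12].

In the same model, Giordano, Ray and Schmidt-Hieber [16] proved the lower bound $n^{-(d+2)/(4d+4)}$ for generalized additive functions and arbitrary Gaussian priors. They obtained $n^{-1/(d+2)}$ for Gaussian wavelet priors. Deep Gaussian processes avoid this loss [13], and related bounds for linear estimators appear in [24].

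Both [3] and [16] rely on the linearity of the posterior mean. To our knowledge, no such separation covering all Gaussian priors was known in (1) or (2). Our classification bound for $\mathcal G$ is also polynomially stronger than the general bound of [16].

#### 1.2.2 Non-Conjugate Models

Upper bounds in (1) and (2) go back to van der Vaart and van Zanten [25]. Castillo [7] gives lower bounds for a given prior through its concentration function, and the first step of Theorem 4 adapts his comparison of prior masses. Abraham and Deo [1] prove suboptimality of Whittle–Matérn priors for compositional parameters in nonlinear inverse problems.

The regression lower bounds have motivated Besov–Laplace priors for densities and intensities [11, 15]. Our prior mass computation for $\mathcal B^s$ is essentially that of [2]. Theorem 4 exploits the excess spread of log-concave posteriors, an effect known for the Bayesian lasso [8].

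#### 1.2.3 Dimension Bounds and Rigidity

Kernel lower bounds often use the fact that a small subspace cannot approximate many orthogonal functions in $L^2$ [17]. That fact is insufficient here, because $d_C$ lets $W$ be arbitrarily large on small sets. Orthogonal systems can be approximated by small subspaces in such weak metrics [4, 21].

We control the large values by the leverage reweighting of Cohen et al. [10]. We then use a bounded dual vector, as is usual in the study of $L^1$ widths.

### 1.3 Notation and Preliminaries

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms. Constants $C$ may change between lines and never depend on $n$ or on the prior. Let $[t]$ be the projection of $t$ onto $[-1,1]$, applied coordinatewise to vectors. The Huber function
$$\phi(t):=\tfrac12[t]^2+|t-[t]|$$
is convex and 1-Lipschitz, and $mt\le\phi(t)+m^2/2$ whenever $|m|\le1$.

A measure $\nu$ is *log-concave* if
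$$\nu(A')\ge\nu(A)^t\nu(B)^{1-t}\quad\text{for Borel sets with } A'\supset tA+(1-t)B,\quad 0<t<1. \tag{3}$$
Gaussian measures are log-concave. The property is preserved by continuous linear maps, and by reweighting with $e^{-U}$ for convex lower semicontinuous $U$ with values in $(-\infty,\infty]$ [6].

In (2), symmetry gives $\int e^{|W|}<\infty$ almost surely. Hence $W$, together with finitely many of its values, is a Gaussian element of $L^2\times\mathbb R^m$ [23]. Since $\log Z$ is convex, the posterior law of this element is log-concave.

**Lemma 1.** *A real random variable $\xi$ with a log-concave law satisfies $\mathbb P\big(|\xi|\ge\frac1{40}(\mathbb E\xi^2)^{1/2}\big)\ge\frac34$.*

*Proof.* Let $\sigma$ be the standard deviation; the case $\sigma=0$ is trivial. The density is at most $1/\sigma$ [20, Lemma 5.5]. If $|\mathbb E\xi|\le4\sigma$, the complementary event therefore has probability at most $2\sqrt{17}/40<1/4$. Otherwise Chebyshev's inequality gives $\mathbb P(|\xi|<|\mathbb E\xi|/2)\le1/4$. ∎

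### 1.4 Outline

Section 2 treats classification. Section 3 constructs the priors for density estimation, and Section 4 proves the lower bounds in that model. Section 5 concludes. One empirical process estimate is proved in Appendix A.

## 2 Analysis of Gaussian Priors in Classification

Section 2.1 bounds the spread and the mean of the posterior by a single effective dimension. Section 2.2 derives a general lower bound, which Section 2.3 applies to the two classes. Throughout, $n\ge3$.

**Assumption 1.** The link $\Psi:\mathbb R\to(0,1)$ is $C^2$, with $\Psi'>0$ and $\Psi(-t)=1-\Psi(t)$. The function $\ell:=-\log\Psi$ satisfies $0<\ell''\le1$.

Both the logistic and the probit link satisfy this assumption.

### 2.1 Finite-Dimensional Bounds on the Posterior

Fix points $x_1,\dots,x_{2n}$ and suppose labels $y_i$ are observed for $i$ in a subset $S$. The likelihood involves only finitely many values of $W$, so the non-Gaussian part of the posterior is finite-dimensional; see [9] for this decomposition under nonlinear observations.

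Let $\Sigma$ be the prior covariance of $w=(W(x_i))_{i\le2n}$. Under the posterior we may write $w=\Sigma^{1/2}g$, where $g$ has density proportional to $e^{-U}$ and
$$U(g)=\tfrac12|g|^2+L(\Sigma^{1/2}g),\qquad L(w)=\sum_{i\in S}\ell(y_iw_i).$$
Let $\bar g$ and $\bar w$ be the posterior means, and set
$$\lambda_i:=\big(\Sigma(I+\Sigma)^{-1}\big)_{ii}\in[0,1],\qquad k:=\sum_{i\le 2n}\lambda_i.$$

**Lemma 2.** *The posterior variance of $w_i$ is at least $\lambda_i$, and*
$$|\bar g|^2+L(\bar w)\le L(0)+k. \tag{4}$$

*Proof.* Integration by parts gives
$$\mathbb E[\nabla U\,(g-\bar g)^T]=I,\qquad \mathbb E[\nabla U\nabla U^T]=\mathbb E\nabla^2U\preceq I+\Sigma.$$
By Cauchy–Schwarz, $\mathrm{Cov}(g)\succeq(I+\Sigma)^{-1}$. This proves the first claim and shows that $\mathbb E|g|^2\ge|\bar g|^2+2n-k$.

Integration by parts also gives $\mathbb E|g|^2+\mathbb E\langle\nabla L(w),w\rangle=2n$. By convexity,
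$$\mathbb E\langle\nabla L(w),w\rangle\ge\mathbb EL(w)-L(0)\ge L(\bar w)-L(0),$$
and (4) follows. ∎

The next lemma, proved in Appendix A, extends this control to the unlabelled points after shrinking a few coordinates. The shrinkage does not depend on $f$ or on the labels.

**Lemma 3.** *There are constants $C,h_0>0$, depending only on $\Psi$, with the following property. For each $\Sigma$ there is a diagonal matrix $D$ with diagonal entries in $(0,1]$, at most $Ck\log n$ of them less than 1, for which the statement below holds.*

*Let $\|f\|_\infty\le h_0$. Let $S$ contain one index from each pair $\{2j-1,2j\}$, chosen uniformly and independently, and draw the labels from (1). Then, with probability at least $0.99$,*
$$|\bar g|^2+\sum_{i\le2n}\phi\big((D\bar w)_i\big)\le C\Big(\sum_{i\le 2n}f(x_i)^2+k\log n\Big).$$

### 2.2 A General Lower Bound

**Definition 1.** Fix $\kappa\in(0,1]$ and disjoint cells $I_1,\dots,I_N$, each of measure $\kappa/N$. An *$(N,a,h)$-family* is a random function $f$ with finitely many realizations, equal to a constant $\zeta_j$ on each $I_j$, such that:

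- (a) $\|f\|_\infty\le h$, $\|f\|_2\le a$ and $|\zeta|^2=Na^2$;
- (b) $\mathbb E\zeta\zeta^T=a^2I$;
- (c) $\mathbb P(|\langle\zeta,v\rangle|>h)\le1/(100N)$ whenever $|v|\le1$.

**Theorem 1.** *Under Assumption 1 there is $c>0$, depending only on $\Psi$ and $\kappa$, such that the following holds. Suppose $\mathcal F$ contains an $(N,a,h)$-family with $h\le c$ and $N\log n\le cn$. Then every Gaussian prior satisfies*
$$\mathrm{Err}_n(\Pi,\mathcal F,d_C,\epsilon)\ge\tfrac1{10},\qquad \epsilon^2:=c\min\Big\{\frac{a^2}{\log n},\frac Nn\Big\}.$$

*Proof.* Suppose not. The constants $C$ below do not depend on $c\le\min\{1,h_0\}$.

Draw independently $f$ from the family, uniform points $x_1,\dots,x_{2n}$, and a set $S$ as in Lemma 3. The points in $S$, with their labels, form $\mathcal D_n$. The others are independent test points. Draw $W$ from the posterior, so that $d_C(f,W)\le\epsilon$ with probability at least $0.9$.

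*Step 1: the effective dimension is small.* Since $|f|\le1$, we have $\min\{1,|W-f|\}\le C|\Psi(W)-\Psi(f)|$. By Markov's inequality over the test points, the event
$$A:=\Big\{\sum_{i\notin S}\min\{1,(w_i-f(x_i))^2\}\le Cn\epsilon^2\Big\}$$
has probability at least $0.89$. Hence its posterior probability is at least $1/2$ with probability at least $0.78$.

In that case apply Lemma 1 to each $w_i-f(x_i)$ under the posterior. The event in Lemma 1 meets $A$ in posterior mass at least $1/4$. Integrating the sum over $A$ and using Lemma 2 gives
$$\sum_{i\notin S}\min\big\{1,\lambda_i+(\bar w_i-f(x_i))^2\big\}\le Cn\epsilon^2.$$
By the symmetry between $S$ and its complement, $\sum_{i\notin S}\lambda_i\ge k/2$ with probability at least $1/2$. Thus, with probability at least $0.28$,
$$k\le Cn\epsilon^2,\qquad\sum_{i\notin S}\min\{1,(\bar w_i-f(x_i))^2\}\le Cn\epsilon^2. \tag{5}$$
We work on this event and discard further events of total probability at most $0.08$.

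*Step 2: the mean is near a small subspace.* Put $B=D\Sigma^{1/2}$ and $u=D\bar w=B\bar g$. By Markov's inequality, $\sum_if(x_i)^2\le200na^2$ with probability at least $0.99$. Lemma 3 and (5) then give, outside an event of probability $0.02$,
$$|\bar g|^2+|u-[u]|_1\le Cna^2.$$
By (5) and the bound on the number of shrunken coordinates,
$$\sum_{i\notin S}([u_i]-f(x_i))^2\le Cn\epsilon^2\log n\le Cc\,na^2.$$

Let $\tau=\sqrt c$, and let $E$ be spanned by the eigenvectors of $BB^T$ with eigenvalue above $\tau$. Since $B^TB\preceq\Sigma$, we have $\dim E\le2k/\tau\le C\tau N$. The residual $r=u-P_Eu$ satisfies $|r|^2\le\tau|\bar g|^2\le C\tau na^2$.

*Step 3: one point per cell.* Every cell contains at least $\kappa n/(2N)$ test points, except with probability $Ne^{-\kappa n/(8N)}\le0.01$. Choose one test point uniformly in each cell. Let $u',r'\in\mathbb R^N$ and $E'\subset\mathbb R^N$ be the restrictions of $u$, $r$ and $E$ to the chosen coordinates.

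Each test point is chosen with probability at most $2N/(\kappa n)$. Put $b^2=Na^2$. Three applications of Markov's inequality give, outside an event of probability $0.03$,
$$|[u']-\zeta|^2\le Ccb^2,\qquad|u'-[u']|_1\le Cb^2,\qquad|r'|^2\le C\tau b^2.$$

*Step 4: a bounded dual vector.* The subspace $E'$ is independent of $f$. Set $v=\zeta-P_{E'}\zeta$. By (b) and (c), outside an event of probability $0.02$,
$$|P_{E'}\zeta|^2\le100a^2\dim E'\le C\tau b^2,\qquad|v|_\infty\le h\le c.$$
Since $v\perp u'-r'$ and $|v|\le b$,
$$(1-C\tau)b^2\le\langle v,\zeta\rangle=\langle v,\zeta-[u']\rangle+\langle v,[u']-u'\rangle+\langle v,r'\rangle\le C(\sqrt c+c+\sqrt\tau)b^2.$$
This is impossible for small $c$. ∎

### 2.3 Sharp Exponents

**Theorem 2.** *Let Assumption 1 hold. Put $\epsilon_n=n^{-(2s-1)/(4s)}$ if $\mathcal F=\mathcal B^s$, and $\epsilon_n=n^{-1/(d+2)}$ if $\mathcal F=\mathcal G$. There is $c>0$ such that, for all large $n$, every Gaussian prior satisfies*
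$$\mathrm{Err}_n\big(\Pi,\mathcal F,d_C,c\,\epsilon_n/\sqrt{\log n}\big)\ge\tfrac1{10}.$$
*Conversely, a sequence of Gaussian priors attains $\epsilon_n\sqrt{\log n}$.*

*Proof. Lower bound for $\mathcal B^s$.* Let $\chi$ be smooth and supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Take $f=h\chi(N\cdot-j)$ with $j$ uniform on $\{0,\dots,N-1\}$.

By scaling, $\|f\|_s\le ChN^{s-1}$, so we may take $h\asymp N^{1-s}$. The vector $\zeta$ is $h$ times a random coordinate vector. Hence Definition 1 holds with $\kappa=1/2$ and $a^2=h^2/N$. For $N=\lceil n^{1/(2s)}\rceil$ we have $a^2\asymp N/n\asymp\epsilon_n^2$, and Theorem 1 applies.

*Lower bound for $\mathcal G$.* Let $z^1,\dots,z^d\in\{\pm1\}^K$ be independent and uniform. On $[(j-1)/K,(j-\frac12)/K]$ set $g_i=(1-z^i_j)/(4K)$. Interpolate linearly between these intervals and extend by a constant after the last one. Each $g_i$ is 1-Lipschitz.

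Take $g_0(t)=a\cos(2\pi Kt)$ with $a=1/(2\pi K)$. On the $N=K^d$ product cells, for which $\kappa=2^{-d}$, the resulting $f\in\mathcal G$ has values
$$\zeta=a\,z^1\otimes\dots\otimes z^d. \tag{6}$$
Conditions (a) and (b) hold with $h=\sqrt a$.

By Bonami's inequality [22, Theorem 9.21], the $L^q$ norm of $\langle\zeta,v\rangle$ is at most $(q-1)^{d/2}a$ for $q\ge2$ and $|v|\le1$. With $q=4d$, the probability in (c) is at most $Ca^{2d}$, so (c) holds for large $K$. Apply Theorem 1 with $K=\lceil n^{1/(d+2)}\rceil$.

*Upper bound.* Take $N\asymp n\epsilon_n^2$ orthonormal functions $\psi_i$: the lowest wavelet levels for $\mathcal B^s$, and normalized indicators of a regular grid for $\mathcal G$. The projection $f_N$ of any $f\in\mathcal F$ is uniformly bounded and satisfies $\|f-f_N\|_2\le C\epsilon_n$. Let $W=\sum_i\theta_i\psi_i$ with $\theta$ standard Gaussian.

The event $\|W-f_N\|_2\le1/n$ has prior mass at least $e^{-CN\log n}$. On it $W$ is bounded, so the Kullback–Leibler divergence and the second moment of the log-likelihood ratio are $O(\epsilon_n^2)$.

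Since $\ell\ge0$ and $\ell''\le1$, we have $(\ell')^2\le2\ell$, so $\sqrt\Psi$ is Lipschitz. The sieve $\{|\theta|\le n\}$ therefore has Hellinger $\epsilon_n$-entropy $O(N\log n)$. Its complement has mass at most $e^{-n^2/4}$ for large $n$.

These are the prior mass, entropy and remaining mass conditions of [14, Theorem 2.1] at a constant multiple of $\epsilon_n\sqrt{\log n}$, uniformly in $f$. That theorem gives Hellinger contraction at this rate, which implies contraction in $d_C$. ∎

## 3 Construction of Gaussian Priors for Density Estimation

The likelihood in (2) depends, through $Z(W)$, on the values of $W$ where there are no data. Section 3.1 uses this dependence to impose convex constraints, and Section 3.2 derives the rates.

### 3.1 Conditioning Through the Normalizing Constant

**Proposition 1.** *Let $P=\{\theta:\langle u_j,\theta\rangle\le1,\ j\le J\}\subset\mathbb R^m$ be a bounded polytope. Let $\gamma$ be a nondegenerate centred Gaussian measure, and let $\Gamma:\mathbb R^m\to L^\infty$ be linear. Write $\nu$ for the law of $\Gamma\theta$ under $\gamma(\cdot\mid P)$.*

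*For all $n$ and $M,\delta>0$ there is a Gaussian prior $\Pi$ such that, for all $t\ge0$ and $\|f\|_\infty\le M$,*
$$\mathbb E_f\Pi\big(d_{KL}^2>t+\delta\mid\mathcal D_n\big)\le\mathbb E_f\nu\big(d_{KL}^2>t\mid\mathcal D_n\big)+\delta.$$

*Proof.* For large $\lambda$, choose smooth functions $0\le\chi_j\le1$ with disjoint supports of measure at most $2e^{-\lambda}$, each equal to 1 on a set of measure $e^{-\lambda}$. Let $\Pi$ be the law of
$$W_\theta=\Gamma\theta+\lambda\sum_{j\le J}\langle u_j,\theta\rangle\chi_j,\qquad\theta\sim\gamma.$$
Keep everything else fixed and let $\lambda\to\infty$.

If $\theta\notin P$, then for some $j$,
$$Z(W_\theta)\ge e^{-\|\Gamma\theta\|_\infty}e^{\lambda(\langle u_j,\theta\rangle-1)}\to\infty.$$
For each $\eta\in(0,1)$, uniformly over $\theta\in(1-\eta)P$,
$$|Z(W_\theta)-Z(\Gamma\theta)|=O(e^{-\eta\lambda}),\qquad\|W_\theta-\Gamma\theta\|_1=O(\lambda e^{-\lambda}). \tag{7}$$

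With probability tending to 1, uniformly in $f$, no observation lies in the support of any $\chi_j$. In that case the two unnormalized posteriors of $\theta$ differ in total variation by at most
$$\int e^{n\|\Gamma\theta\|_\infty}\big|Z(W_\theta)^{-n}-\mathbf 1_P(\theta)Z(\Gamma\theta)^{-n}\big|\,d\gamma(\theta).$$
This tends to 0 by dominated convergence, because $Z(W_\theta)\ge\frac12e^{-\|\Gamma\theta\|_\infty}$.

On $P$, the limiting likelihood is bounded above and away from zero, uniformly in the data. Hence the normalized posteriors converge uniformly in total variation. For the same reason, the limiting posterior gives uniformly small mass to $P\setminus(1-\eta)P$ when $\eta$ is small. Finally, (7) shows that $d^2_{KL}(f,W_\theta)-d^2_{KL}(f,\Gamma\theta)\to0$ uniformly on $(1-\eta)P$. ∎

The prior $\nu$ is log-concave, so its contraction follows from concentration of measure.

**Lemma 4.** *Let $\nu$ be a log-concave prior on a finite-dimensional space, supported in $\{\|v\|_\infty\le M\}$. Suppose $\|f\|_\infty\le M$ and $\nu(\|v-f\|_2\le\epsilon)\ge e^{-n\epsilon^2}$. Then, with $C=C(M)$,*
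$$\mathbb E_f\nu(d_{KL}>C\epsilon\mid\mathcal D_n)\le C/(n\epsilon^2).$$

*Proof.* After subtracting integrals, we may assume that $f$ and all $v$ have mean zero. By boundedness, both $\mathrm{KL}(p_f\|p_v)$ and the $p_f$-variance of $\log(p_v/p_f)$ are at most $C\|v-f\|_2^2$.

Let $A=\{\|v-f\|_2\le\epsilon\}$ and $\Lambda(v)=\prod_i(p_v/p_f)(X_i)$. Jensen's and Chebyshev's inequalities give $\int_A\Lambda\,d\nu\ge e^{-Cn\epsilon^2}$, and Markov's inequality gives $\int\Lambda\,d\nu\le e^{n\epsilon^2}$. Both hold outside an event of probability $C/(n\epsilon^2)$. The posterior $\pi$ then satisfies $\pi(A)\ge e^{-Cn\epsilon^2}$.

The Hessian of $\log Z$ at $v$ in a mean-zero direction $u$ is $\mathrm{Var}_{p_v}(u)\ge c\|u\|_2^2$. So $\pi$ is $cn$-strongly log-concave, which implies [18, Section 2.2]
$$\pi(A)\,\pi\big(\mathrm{dist}(\cdot,A)\ge r\big)\le e^{-cnr^2/4}.$$
Take $r$ to be a large multiple of $\epsilon$. ∎

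**Corollary 1.** *Let $\mathcal F$ be bounded by $M$ and let $n\epsilon_n^2\to\infty$. Suppose that for each large $n$ there are:*

- *a finite-dimensional convex body $\mathcal C$ with 0 in its interior;*
- *a continuous convex function $U\ge0$ on $\mathcal C$;*
- *a linear map $\Gamma$ with $\|\Gamma\theta\|_\infty\le M$ on $\mathcal C$.*

*Suppose also that, under the density proportional to $e^{-U}\mathbf 1_{\mathcal C}$,*
$$\mathbb P(\|\Gamma\theta-f\|_2\le M\epsilon_n)\ge e^{-Mn\epsilon_n^2}\quad\text{for all }f\in\mathcal F. \tag{8}$$
*Then a sequence of Gaussian priors attains $\epsilon_n$ over $\mathcal F$ in $d_{KL}$.*

*Proof.* For an integer $m>\max U$, consider the convex body
$$\mathcal C'=\{(\theta,\xi)\in\mathcal C\times\mathbb R^m:|\xi|\le1-U(\theta)/m\}.$$
Its uniform law has $\theta$-marginal proportional to $(1-U/m)^m$. For large $m$ this is within a factor 2 of the given density.

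Choose a polytope $P$ with $\mathcal C'\subset P\subset2^{1/\dim\mathcal C'}\mathcal C'$, and a centred Gaussian $\gamma$ whose density varies by at most a factor 2 on $P$. Under $\gamma(\cdot\mid P)$ we have $\|\Gamma\theta\|_\infty\le2M$, and (8) holds up to a factor 8. Apply Lemma 4 with $\epsilon=C\epsilon_n$, and then Proposition 1 with $\delta=1/n$. ∎

### 3.2 Rates Faster Than Linear

**Theorem 3.** *In density estimation, sequences of Gaussian priors attain $n^{-s/(2s+1)}$ over $\mathcal B^s$ and $n^{-2/(d+5)}$ over $\mathcal G$, in both $d_{KL}$ and $d_H$.*

*Proof.* We verify (8) in each case.

*The class $\mathcal B^s$.* Put $m=n^{1/(2s+1)}$, so that $\epsilon_n=m^{-s}$ and $n\epsilon_n^2=m$. Let $V$ be spanned by the wavelets with $2^j\le n$, and let $U(v)=m\|v\|_s$. Under the law $\nu_0\propto e^{-U}$ on $V$, the coefficients are independent Laplace variables of scale $b_j=m^{-1}2^{-j(s-1/2)}$.

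For $2^j\le m$, a coefficient lies in $[-n^{-1/2},n^{-1/2}]$ with probability at least $\frac12(2^j/m)^{s-1/2}$. All such coefficients do so with probability at least $e^{-Cm}$. Their contribution is then at most $C\epsilon_n$ in both $L^2$ and $L^\infty$.

Since $s>1$, the contribution $v'$ of the remaining levels satisfies
$$\mathbb E\|v'\|_2^2\le C\sum_{2^j>m}2^jb_j^2\le C\epsilon_n^2,\qquad\mathbb E\|v'\|_\infty\le C\sum_j(j+1)2^{j/2}b_j\le C.$$
Hence $A=\{\|v\|_2\le C\epsilon_n,\ \|v\|_\infty\le C\}$ has $\nu_0(A)\ge e^{-Cm}$.

For $f\in\mathcal B^s$, the projection $f_V$ satisfies $\|f_V\|_s\le1$ and $\|f-f_V\|_2\le n^{-1/2}$. The triangle inequality for $U$ gives $\nu_0(f_V+A)\ge e^{-m}\nu_0(A)$. For large $M$, the set $f_V+A$ lies in $\mathcal C=\{v\in V:\|v\|_\infty\le M\}$. This proves (8).

*The class $\mathcal G$.* Let $V_j$ be the space of step functions on the grid of mesh $2^{-j}$. It has dimension $N_j=2^{jd}$, and we write $B_j$ for its unit $L^2$ ball.

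Average a $2^{-j}$-net of $\mathcal G$ over the grid cells. Every $f\in\mathcal G$ then has an approximation $f_j\in V_j$ with $\|f-f_j\|_\infty\le C2^{-j}$. Set $f_{-1}=0$. The increments $f_j-f_{j-1}$ lie in a symmetric set $T_j\subset V_j$ with
$$\log|T_j|\le C2^j,\qquad\max_{t\in T_j}\|t\|_2\le C2^{-j}.$$

Choose $J$ with $2^J\asymp n^{2/(d+5)}$. Put $\epsilon_n=2^{-J}$ and $r_j=\epsilon_n2^{-(J-j)/4}$. For $0\le j\le J$, let $v_j$ be independent and uniform on $\mathcal C_j=\mathrm{conv}(T_j)+r_jB_j$.

Urysohn's inequality [5] bounds $(\mathrm{vol}\,\mathcal C_j/\mathrm{vol}\,B_j)^{1/N_j}$ by the spherical mean of the support function of $\mathcal C_j$. That mean is at most $r_j+C2^{-j}\sqrt{\log|T_j|/N_j}$. Therefore
$$\mathbb P\big(v_j\in f_j-f_{j-1}+r_jB_j\big)\ge\exp\big(-C2^{j(d-1)/2}/r_j\big).$$
Since $d\ge2$, the exponents sum to at most $C2^{J(d+1)/2}\asymp n\epsilon_n^2$.

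On the intersection of these events, $\|\sum_jv_j-f\|_2\le C\epsilon_n$. Conditionally on that intersection, the errors are uniform on the balls $r_jB_j$ and have expected sup norm at most $Cr_j\sqrt{j+1}$. So $\|\sum_jv_j\|_\infty\le M$ with conditional probability at least $1/2$.

Thus (8) holds with $U=0$, $\Gamma((v_j))=\sum_jv_j$, and $\mathcal C=\{(v_j)\in\prod_j\mathcal C_j:\|\sum_jv_j\|_\infty\le M\}$. ∎

**Remark 1.** These priors have very large variance on very small sets, and we do not propose them for practical use. They show that the theorem of [3], which covers all sequences of Gaussian priors, has no analogue in density estimation.

## 4 Lower Bounds in Density Estimation

The construction above preserves log-concavity, and log-concavity is the only Gaussian property used in this section. Section 4.1 gives the matching bound in $d_{KL}$, and Section 4.2 treats $d_H$.

### 4.1 Kullback–Leibler Loss

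**Theorem 4.** *Let $d\ge2$. There is $c>0$ such that, for all large $n$, every Gaussian prior satisfies $\mathrm{Err}_n(\Pi,\mathcal G,d_{KL},cn^{-2/(d+5)})\ge1/10$.*

*Proof.* Use the family (6) with $K=\lceil C_*n^{2/(d+5)}\rceil$ and $N=K^d$. Write $y=z^1$ and $z=z^2\otimes\dots\otimes z^d$. Let $B_f=\{w:d_{KL}(f,w)\le c_0a\}$, and suppose that $\mathbb E_f\Pi(B_f\mid\mathcal D_n)>0.9$ throughout the family. The constants $C$ below do not depend on $C_*$ or on $c_0\le1$. We may assume $\int W=0$.

*Step 1: localization.* The function $\Upsilon(t)=e^t-1-t$ satisfies $\phi\le e\Upsilon$, and $\mathrm{KL}(p\|q)=\int p\,\Upsilon(\log(q/p))$. For $|r|\le1/2$,
$$\Upsilon(t+r)=e^r\Upsilon(t)+(e^r-1)t+\Upsilon(r)\le C(\Upsilon(t)+r^2).$$
Since $|\log p_f|\le2a$ and $\mathrm{KL}(1\|p_w)=\log Z(w)$, it follows that
$$\log Z(w)\le C\big(d_{KL}^2(f,w)+a^2\big),\qquad d_{KL}^2(f,w)\le C\big(\log Z(w)+a^2\big).$$
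So every $B_f$ lies in one closed convex set $\mathcal K=\{\log Z\le Ca^2\}$. On $\mathcal K$ we have
$$d^2_{KL}(f,w)\le Ca^2,\qquad\int\phi(w)\le e(Z(w)-1)\le Ca^2.$$
The measure $\nu=\Pi(\cdot\mid\mathcal K)$ is log-concave.

Let $\Lambda$ be the likelihood ratio with respect to $f$, and let $\Delta=\int\Lambda\,d\nu$. We have $\mathbb E(\log\Delta)_+\le\mathbb E\Delta=1$ and, by Jensen's inequality, $\mathbb E\log\Delta\ge-Cna^2$. Hence $\Delta\ge e^{-Cna^2}$ with probability at least $0.9$. Since $\Pi(B_f\mid\mathcal D_n)\le\Delta^{-1}\int_{B_f}\Lambda\,d\nu$, taking expectations gives
$$\nu(B_f)\ge e^{-Cna^2}. \tag{9}$$

*Step 2: a projection on which $\nu$ is narrow.* Let $w_{ij}$ be the average of $w$ over the cell indexed by $i\le K$ and $j\in\{1,\dots,K\}^{d-1}$. Put $s_{ij}^2=\mathbb E_\nu w_{ij}^2$. By Lemma 1 and Jensen's inequality,
$$\sum_{i,j}\min\{1,s_{ij}^2\}\le C\,\mathbb E_\nu\sum_{i,j}\phi(w_{ij})\le CNa^2.$$
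Thus $G=\{(i,j):s_{ij}\le1\}$ omits at most $CNa^2$ cells. Define a linear map into $\mathbb R^K$ and a norm on $\mathbb R^K$ by
$$(A_zw)_i=K^{1-d}\sum_{j:(i,j)\in G}z_jw_{ij},\qquad\|u\|_*=|u|_1/K.$$

The entries of $z$ are orthonormal random variables, so $\mathbb E_z\mathbb E_\nu\|A_zw\|_*^2\le Ca^2K^{1-d}$. Their average $\bar z$ satisfies $\mathbb E\bar z^2=K^{1-d}$. We can therefore fix $z$ with $|\bar z|\le CK^{-1/2}$ and
$$\nu(\|A_zw\|_*\le R)\ge\tfrac12,\qquad R:=CaK^{-(d-1)/2}. \tag{10}$$

For $w\in B_f$, write $w=f+b+\log(p_w/p_f)$. Here $b$ is a constant with $|b|\le2a$, and $\int|\log(p_w/p_f)|\le Cc_0a$ because $\phi\le e\Upsilon$. For small $c_0$ and large $n$,
$$\|A_zw-ay\|_*\le Cc_0a+Ca^3+2a|\bar z|\le a/16. \tag{11}$$

*Step 3: counting.* Put $t=16R/a$, which is less than 1 for large $n$. Apply (3) to the law of $A_zw$, using (9)–(11). For every $y\in\{\pm1\}^K$, the ball of radius $ta/8$ around $tay$ has mass at least $\frac12e^{-Ctna^2}$.

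By the Varshamov–Gilbert bound, there are at least $e^{K/8}$ sign vectors that pairwise differ in at least $K/4$ places. Their balls are disjoint, so
$$K/8-\log2\le Ctna^2\le CnK^{-(d+3)/2}.$$
This is false when $C_*$ is large. ∎

### 4.2 Hellinger Loss

Hellinger distance gives no $L^1$ control of $\log p_W$. We show instead that adding a few observations cannot move a log-concave posterior far. The following lemma is a variant of Borell's tail argument [6].

**Lemma 5.** *Let $\nu$ be log-concave and $T$ concave and measurable. If $A\subset\{|T|\le1/20\}$ and $\nu(A)\ge3/4$, then the probability measure proportional to $e^T\nu$ gives $A$ mass greater than $1/2$.*

*Proof.* Let $\delta=1/20$, $t>\delta$ and $\theta=2\delta/(t+\delta)$. Concavity gives
$$\theta\{T>t\}+(1-\theta)A\subset\{T>\delta\}.$$
By (3), $\nu(T>t)\le3^{-1/\theta}\le e^{-10t}$. Hence $\int e^Td\nu\le e^\delta+1/9<1.2$, whereas $\int_Ae^Td\nu\ge\frac34e^{-\delta}>0.7$. ∎

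**Theorem 5.** *Let $d\ge3$. There is $c>0$ such that, for all large $n$, every Gaussian prior satisfies $\mathrm{Err}_n(\Pi,\mathcal G,d_H,cn^{-3d/(10d-2)})\ge1/10$. The exponent $3d/(10d-2)$ is strictly less than the minimax exponent $1/3$.*

*Proof.* For a small constant $c_0>0$, set
$$J=\lceil n^{3/(5d-1)}\rceil,\qquad\mu=J^{-(d-2)/3},\qquad\alpha=c_0\mu^2/J,\qquad m=n\alpha\le c_0J^d.$$
Let $\Phi\ge0$ be the 1-periodic tent function with mean 1 and support of length $\mu$ in each period. Draw $\tau$ uniformly from $[0,1]$. Draw $\omega$ uniformly from the vectors in $\{1,\dots,J\}^d$ whose entries have greatest common divisor 1; there are $N\ge J^d/2\ge m$ of them. Put
$$q(x)=\Phi(\omega\cdot x+\tau),\qquad f=\log(1-\alpha+\alpha q).$$

Then $f\in\mathcal G$: take $g_i(x_i)=\omega_ix_i/J$, so that the outer function has Lipschitz constant at most $8\alpha J/\mu^2\le1$. The distance $a=d_H(f,0)$ does not depend on $(\omega,\tau)$, and
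$$a^2\asymp\alpha^2/\mu=c_0^2J^{-d},\qquad ma^2\le Cc_0^3.$$

We have $\mathbb Eq=1$, and the Fourier coefficients of $\Phi$ are bounded by 1. Distinct $\omega$ have no nonzero integer multiple in common. Parseval's identity therefore gives, for $u\in L^2$,
$$\mathbb E\Big(\int qu\Big)^2\le\Big(\int u\Big)^2+\|u\|_2^2/N. \tag{12}$$

Suppose $\mathrm{Err}_n(\Pi,\mathcal G,d_H,a/3)<1/10$. Let $B_0$ and $B_1$ be the Hellinger balls of radius $a/3$ around $0$ and $f$. They are disjoint.

Given $q$, draw independent uniform points $U_i$ and independent points $V_i\sim q$, for $i\le n$. Let $I$ contain each index independently with probability $\alpha$. Set $X_i=V_i$ for $i\in I$ and $X_i=U_i$ otherwise, so that $X$ is a sample from $p_f$.

Write $\nu_0=\Pi(\cdot\mid U)$ and $\nu_1=\Pi(\cdot\mid X)$. The posterior $\pi$ given all of $U$ and $(V_i)_{i\in I}$ is proportional both to $e^{T_0}\nu_0$ and to $e^{T_1}\nu_1$, where
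$$T_0(w)=\sum_{i\in I}\log p_w(V_i),\qquad T_1(w)=\sum_{i\in I}\log p_w(U_i).$$
Both functions are concave.

For $w\in B_0\cup B_1$, put $u=2(\sqrt{p_w}-1)$. Then $\|u\|_2\le4a$ and $|\int u|\le4a^2$. Moreover, $|\log p_w-u|\le u^2$ wherever $|u|\le1$.

A draw from $\nu_0$ is independent of $(I,q,V)$. Given such a draw in $B_0$, (12) yields
$$\mathbb E\Big[\sum_{i\in I}u(V_i)^2+\Big(\sum_{i\in I}u(V_i)\Big)^2\Big]\le C\big(ma^2+m^2a^4+m^2a^2/N\big)\le Cc_0^3.$$
Given $(X,I,q)$ and a draw from $\nu_1$, the points $(U_i)_{i\in I}$ are independent and uniform. On $B_1$, the corresponding conditional expectation is at most $C(|I|a^2+|I|^2a^4)$, whose mean is at most $Cc_0^3$.

Let $A_j=B_j\cap\{|T_j|\le1/20\}$ for $j=0,1$. For small $c_0$, Markov's inequality gives $\mathbb E\nu_j(A_j)\ge0.89$. Thus $\nu_j(A_j)<3/4$ with probability at most $0.44$, and with positive probability both masses are at least $3/4$. Lemma 5 then gives $\pi(B_0)>1/2$ and $\pi(B_1)>1/2$, a contradiction. ∎

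## 5 Conclusions

A nonlinear likelihood does not by itself free Gaussian priors from linear rates. In classification, the posterior spread bounds the effective dimension of the prior, and linear rates follow on both classes. In density estimation, the normalizing constant can enforce convex constraints on sets that contain no data. This is enough for minimax estimation of spatially inhomogeneous log-densities. For compositional log-densities it improves the Kullback–Leibler exponent from $1/(d+2)$ to $2/(d+5)$, and no further.

Two gaps remain. The upper and lower bounds in Theorem 2 differ by a factor of order $\log n$. The best Hellinger rate over $\mathcal G$ lies between those of Theorems 3 and 5, and we have not excluded the minimax rate when $d=2$. Our lower bounds also concern contraction of the whole posterior, so they do not directly bound the risk of the posterior predictive mean.

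## Appendix A Proof of Lemma 3

The first step is a ridge version of the reweighting theorem in [10].

**Lemma 6.** *For $\eta\in(0,1)$ there is a diagonal $D$ with diagonal entries in $(0,1]$, at most $k/\eta$ of them less than 1, such that $B=D\Sigma^{1/2}$ and $H=BB^T(I+BB^T)^{-1}$ satisfy $\max_iH_{ii}\le\eta$ and $\operatorname{tr}H\le k$.*

*Proof.* Write $D=\mathrm{diag}(e^{-t_i/2})$ and minimize $\log\det(I+B^TB)+\eta\sum_it_i$ over $t\ge0$. The objective is coercive, and its $i$th partial derivative is $\eta-H_{ii}$. At a minimizer, $H_{ii}\le\eta$, with equality whenever $t_i>0$. Since $B^TB\preceq\Sigma$, we have $\operatorname{tr}H\le k$, which also bounds the number of positive $t_i$. ∎

*Proof of Lemma 3.* The case $k=0$ is trivial. Otherwise take $D$ from Lemma 6 with $\eta=c_1/\log(4n)$, for a small constant $c_1$.

Let $\alpha=-\ell'(0)$ and $\beta=\min_{[-1,1]}\ell''\in(0,1]$. Then
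$$\ell(t)\ge\ell(0)-\alpha t+\beta\phi(t).$$
Convexity and $\ell\ge0$ also give $\ell(\delta t)\le\ell(t)+\log2$ for $0\le\delta\le1$.

For $g\in\mathbb R^{2n}$ and $u=Bg$, define
$$Q(g)=|g|^2+\sum_{i\le2n}\phi(u_i),\qquad F(g)=|g|^2+\sum_{i\in S}\big(\beta\phi(u_i)-\alpha y_iu_i\big).$$
The two inequalities for $\ell$, together with (4), show that
$$F(\bar g)\le k+k/\eta\le2k/\eta. \tag{13}$$

Draw labels at all $2n$ points, independently of $S$. Their means satisfy $|m_i|\le C|f(x_i)|$. For small $h_0$ we have $2\alpha|m_i|\le\beta$, and hence $\alpha m_iu_i\le\frac\beta2\phi(u_i)+\alpha^2m_i^2/\beta$. Each index lies in $S$ with probability $1/2$, so for fixed $g$,
$$\mathbb EF(g)\ge\tfrac\beta4Q(g)-C\sum_if(x_i)^2. \tag{14}$$

Let $R=C_1(\sum_if(x_i)^2+k/\eta)$ and $\Xi=\sup_{Q(g)\le R}(\mathbb EF(g)-F(g))\ge0$. The summands of $F$ with odd indices are independent, as are those with even indices. Each summand is $(\alpha+\beta)$-Lipschitz in $u_i$. Apply symmetrization and the contraction principle [19, Chapters 4 and 6] to each group. With independent random signs $\sigma_i$,
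$$\mathbb E\,\Xi\le C\,\mathbb E\sup_{Q(g)\le R}\langle\sigma,Bg\rangle.$$

On $\{Q\le R\}$ we have $|g|\le\sqrt R$, $|[u]|\le\sqrt{2R}$ and $|u-[u]|_1\le R$. Splitting $\sigma=H\sigma+(I-H)\sigma$ gives
$$\langle\sigma,Bg\rangle\le\sqrt{2R}\,|H\sigma|+R\,|H\sigma|_\infty+\sqrt R\,|B^T(I-H)\sigma|.$$
Both Euclidean norms have second moment at most $\operatorname{tr}H\le k$. Each coordinate of $H\sigma$ is sub-Gaussian with variance proxy $(H^2)_{ii}\le\eta$. Consequently,
$$\mathbb E\,\Xi\le C\big(\sqrt{kR}+R\sqrt{2c_1}\big).$$
Choose $c_1$ small and $C_1$ large, so that this is at most $\beta R/800$. Then $\Xi\le\beta R/8$ with probability at least $0.99$.

On that event, and for $C_1$ large enough, (14) gives $F(g)>2k/\eta$ whenever $Q(g)=R$. If $Q(\bar g)>R$, then $Q(t\bar g)=R$ for some $t\in(0,1)$. Since $F$ is convex and $F(0)=0$, (13) gives $F(t\bar g)\le2k/\eta$, a contradiction. Hence $Q(\bar g)\le R$. ∎
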